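# A Short Convergence Proof for Tuy's Algorithm for Convex Programs with a Reverse Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's outer approximation algorithm minimizes $f(x)$ subject to $h(x)\le 0$, $g(x)\ge 0$, where $f,g,h$ are finite convex functions on $R^n$ and the set $\{g<0\}$ is bounded. His convergence theorem assumes that the problem is feasible and stable, and that the algorithm uses an interior point $w$ of $\{h\le 0\}$ with $g(w)<0$ and $f(w)$ below the optimal value. It states that the final incumbent, or every cluster point of the incumbents, is a global minimizer. A short, self-contained proof is given, for the same algorithm and under the same hypotheses. The main step is an elementary segment argument in the intersection of all the approximating polytopes. No bound on subgradients, no limit of cuts, and no general cutting plane theorem is needed.

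**Key Words.** Reverse convex constraints, canonical d.c. programs, outer approximation, line segment principle.

## 1. Introduction

The subject of this paper is the global optimization problem

$$\text{(P)}\qquad \text{minimize } f(x),\qquad \text{s.t. } h(x)\le 0,\quad g(x)\ge 0,$$

with convex functions $f,g,h:R^n\to R$. Several convex constraints are covered by taking their maximum as $h$. With the notation

$$D=\{x:h(x)\le 0\},\qquad G=\{x:g(x)<0\},$$

the feasible set is $D\setminus G$. It is closed, but in general not convex.

Tuy (Ref. 1) proposed solving P by maximizing $g$ over a decreasing sequence of polytopes $S_k$. At each step, a cut is generated at a point $x^k$ of the segment joining a fixed point $w$ to the current maximizer $z^k$. The main result of that paper, its Theorem 7.1, asserts convergence to a global optimum for stable problems satisfying assumptions (i)–(iii) of Section 2 below. Its proof passes through a duality principle, a stability lemma, an optimality criterion, and five further auxiliary statements. One of these is a cutting plane convergence principle quoted from earlier work. To apply it, one bounds the subgradients, extracts a convergent sequence of cuts, and examines the limit for each of two types of cut.

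The algorithm descends from the cutting plane method of Kelley (Ref. 2) and the supporting hyperplane method of Veinott (Ref. 3), where cuts are already placed on a segment issuing from an interior point. Hoffman (Ref. 4) used this device for concave minimization. General convergence theorems for such methods are given by Horst and Tuy (Ref. 5) and Tuy (Ref. 6). Later algorithms for P, now usually treated as the canonical d.c. problem, are studied by Tuy (Ref. 7) and by Bigi, Frangioni, and Zhang (Ref. 8). Closest in spirit to the present paper is the geometric analysis of Serrano, Schwarz, and Gleixner (Ref. 9). They identify Veinott's method with Kelley's method applied to a gauge function, and then invoke Kelley's convergence theorem. The convergence proofs known to us in this area control the normal vectors of the cuts, either directly or through a general theorem.

Our approach is to work instead with the single convex set $S=\bigcap_k S_k$. The point $w$ is interior to $S$, no point $x^k$ is interior to $S$, and every cluster point of $\{z^k\}$ lies in $S$. Now a segment from an interior point of a convex set to another point of the set is interior, except possibly at its far end. Hence $x^k$ and $z^k$ must merge in the limit, and the theorem follows at once.

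This property of segments is the classical line segment principle (Ref. 10, Theorem 6.1); its one-line proof is included below. The merging of $x^k$ and $z^k$ is also a familiar intermediate step in outer approximation theory (Ref. 6). Our contribution is to obtain the second directly from the first, applied to $S$, and thereby to dispense with the machinery described above.

Section 2 lists the assumptions. Section 3 states the algorithm and the two properties of its cuts that we need. Section 4 proves the theorem and comments on its hypotheses.

## 2. Basic Assumptions

For $\beta\ge 0$, let

$$v(\beta)=\inf\{f(x):x\in D,\ g(x)\ge\beta\},\qquad \alpha=v(0),$$

with $\inf\varnothing=+\infty$. Thus $\alpha$ is the optimal value of P. The hypotheses are those of Ref. 1:

(i) $f,g,h$ are finite and convex on $R^n$, the feasible set is nonempty, and $G$ is bounded;

(ii) a point $w\in D$ is given, with $g(w)<0$ and $f(w)<\alpha$;

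(iii) $w\in\operatorname{int}D$.

**Definition 2.1.** Problem P is *stable* if $v(\beta)\to\alpha$ as $\beta\downarrow 0$.

The convergence proof takes from convex analysis only the fact that a finite convex function on $R^n$ is continuous and has a subgradient at every point (Ref. 10, Corollary 10.1.1 and Theorem 23.4).

## 3. Outer Approximation Algorithm

The following is Algorithm 7.1 of Ref. 1. The point $\bar x^k$ is the incumbent, and we write

$$\alpha_k=f(\bar x^k),\qquad D_k=\{x\in D:f(x)\le\alpha_k\}.$$

**Algorithm 3.1.** The input is a point $\bar x^1\in D$ with $g(\bar x^1)=0$ and a polytope $S_1\supset D_1$. For $k=1,2,\ldots$, perform these steps.

*Step 1.* Let $z^k$ maximize $g$ over $S_k$. Terminate if $g(z^k)=0$.

*Step 2.* Let $x^k$ be the point of the segment $[w,z^k]$ at which

$$\max\{f(x^k)-\alpha_k,\ g(x^k)\}=0. \tag{1}$$

*Step 3.* Define an affine function $l_k$ as follows:

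(a) if $x^k\in D$, then $l_k(x)=\langle p^k,x-x^k\rangle$, with any $p^k\in\partial f(x^k)$;

(b) if $x^k\notin D$, then $l_k(x)=\langle p^k,x-x^k\rangle+h(x^k)$, with any $p^k\in\partial h(x^k)$.

*Step 4.* Put $S_{k+1}=\{x\in S_k:l_k(x)\le 0\}$. Put $\bar x^{k+1}=x^k$ if $x^k\in D$ and $g(x^k)=0$, and $\bar x^{k+1}=\bar x^k$ otherwise.

By Step 4 and (1), every incumbent is feasible, and

$$f(w)<\alpha\le\alpha_{k+1}\le\alpha_k. \tag{2}$$

**Lemma 3.1.** Under (i) and (ii), the iterations are well defined, and $D_k\subset S_k$ for every polytope $S_k$ generated. If iteration $k$ is not terminal, then $x^k\notin\operatorname{int}S_{k+1}$.

**Proof.** Suppose that $D_k\subset S_k$, as is true for $k=1$. Then $\bar x^k\in S_k$, so $z^k$ exists and $g(z^k)\ge 0$. If the iteration is not terminal, the convex function $\max\{f-\alpha_k,g\}$ is negative at $w$ and positive at $z^k$. So (1) determines $x^k$.

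In case (a), we have $f(x^k)=\alpha_{k+1}$. Indeed, either $g(x^k)=0$ and $x^k$ is the new incumbent, or $g(x^k)<0$ and (1) gives $f(x^k)=\alpha_k=\alpha_{k+1}$. The subgradient inequality therefore yields

$$\begin{aligned}
&\text{in case (a):}\quad l_k\le f-\alpha_{k+1}, && l_k(w)<0=l_k(x^k);\\
&\text{in case (b):}\quad l_k\le h, && l_k(w)\le 0<l_k(x^k).
\end{aligned}$$

In both cases, $l_k\le 0$ on $D_{k+1}$. Since $D_{k+1}\subset D_k\subset S_k$, we get $D_{k+1}\subset S_{k+1}$, which completes the induction. In both cases, moreover, $l_k$ is nonconstant and $l_k(x^k)\ge 0$. Thus $x^k$ is not interior to the half-space $\{l_k\le 0\}$, which contains $S_{k+1}$. □

The inclusion $D_k\subset S_k$ is Lemma 7.1 of Ref. 1, and we have proved it in the same way.

## 4. Convergence for Stable Problems

Let $S$ be the intersection of all the polytopes $S_k$ generated, whether finitely or infinitely many. It is a convex set.

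**Lemma 4.1.** Under (i)–(iii), we have $g\le 0$ on $S$.

**Proof.** If the algorithm terminates, this is the stopping test. Otherwise, write

$$x^k=(1-t_k)w+t_kz^k,\qquad 0\le t_k\le 1.$$

Since $S_1$ is compact, there is a subsequence along which

$$z^k\to z,\qquad t_k\to t,\qquad x^k\to x=(1-t)w+tz.$$

We locate the three points $z,w,x$ with respect to $S$:

- $z\in S$, because the sets $S_k$ are closed and nested.
- $w\in\operatorname{int}S$, because the open set $\{y\in\operatorname{int}D:f(y)<\alpha\}$ contains $w$ and lies in every $D_k$, hence in every $S_k$.
- $x\notin\operatorname{int}S$, because by Lemma 3.1 no $x^k$ lies in this open set.

If $t<1$, then $(1-t)\operatorname{int}S+tz$ is an open set that contains $x$ and, by convexity, lies in $S$. This is impossible. Hence $t=1$ and $x=z$.

For any $y\in S$, we have $g(y)\le g(z^k)$ by Step 1, while $g(x^k)\le 0$ by (1). In the limit,

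$$g(y)\le g(z)=g(x)\le 0. \qquad\square$$

**Theorem 4.1** (Tuy). Let (i)–(iii) hold, and let P be stable. If Algorithm 3.1 stops at iteration $k$, then $\bar x^k$ is a global minimizer of P. If it never stops, then all cluster points of $\{\bar x^k\}$ are global minimizers of P.

**Proof.** Let $\alpha_*=\inf_k\alpha_k$. Take any $y\in D$ with $g(y)>0$. By Lemma 4.1, $y$ lies outside some $S_k$, hence outside $D_k$, so that $f(y)>\alpha_k\ge\alpha_*$. Since the incumbents are feasible, it follows that

$$\alpha\le\alpha_*\le v(\beta),\qquad\text{for all }\beta>0. \tag{3}$$

Letting $\beta\downarrow 0$ and using stability, we obtain $\alpha_*=\alpha$. By (2) and continuity, the final incumbent, or any cluster point of the incumbents, is feasible and has objective value $\alpha_*$. It is therefore optimal. □

The proof is now complete. The remarks below concern its scope.

**Remark 4.1.** Stability enters only after (3). Under (i)–(iii) alone, the numbers $g(z^k)$ in an infinite run are positive and nonincreasing. By the proof of Lemma 4.1, a subsequence of them has limit $g(z)\le 0$, so $g(z^k)\to 0$. For any $\epsilon>0$, the test $g(z^k)<\epsilon$ is thus met after finitely many iterations. Since $D_k\subset S_k$, we then have

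$$f(\bar x^k)<f(y),\qquad\text{for all } y\in D \text{ with } g(y)\ge\epsilon.$$

This recovers the finite stopping rule of Ref. 1, Remark 7.1.

**Remark 4.2.** The proof in Ref. 1 uses the inequality $h(w)<0$, attributing it to (iii). This inequality is slightly stronger than (iii). For instance, if $h(x)=\operatorname{dist}(x,D)^2$, then $h$ vanishes on all of $D$, and functions $l_k$ of type (b) taken at points converging to a point of $D$ tend to the zero function. The proof above uses only $h(w)\le 0$ and $w\in\operatorname{int}D$. It therefore covers the theorem exactly as stated, including such representations of $D$.

**Remark 4.3.** The convexity of $g$ was used only for its continuity and for the uniqueness of $x^k$, and uniqueness plays no role in the argument. The boundedness of $G$ was not used at all; in Ref. 1, it ensures that a starting polytope exists. Hence, once $\bar x^1$ and $S_1$ are given and the other hypotheses hold, Theorem 4.1 remains true for any continuous $g$, with any solution $x^k\in[w,z^k]$ of (1). Step 1 may then, of course, be harder to carry out.

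**Remark 4.4.** Assumption (iii) cannot be omitted. In $R^2$, take

$$f(x)=x_1^2+\tfrac12x_1,\qquad g(x)=x_1^2+x_2^2-1,\qquad h(x)=x_2^2,\qquad w=0.$$

Then $v(\beta)=1+\beta-\frac12\sqrt{1+\beta}$. So P is stable, $\alpha=\frac12$, and (i), (ii) hold. Start from $\bar x^1=(1,0)$ and $S_1=[-2,2]^2$, which contains $D_1=[-\frac32,1]\times\{0\}$.

Suppose that $S_k=[-2,2]\times[-a,b]$, with $a,b>0$. Then $z^k$ is a corner of $S_k$, $g(z^k)>0$, and the second coordinate $s$ of $x^k$ is nonzero. Case (b) applies and gives the cut $2sx_2\le s^2$, so $S_{k+1}$ is a rectangle of the same form. The algorithm thus runs forever without changing its incumbent, whose value is $\frac32>\alpha$.

## 5. Conclusions

The convergence of Tuy's algorithm rests on two properties of each cut: it retains all points of $D$ that are at least as good as the new incumbent, and it keeps $x^k$ out of the interior of the next polytope. Under (i)–(iii), these properties and one compactness argument show that $g\le 0$ on the intersection of the polytopes. For stable problems, this gives global optimality. The two types of cut need to be distinguished only in Lemma 3.1, and neither the subgradients nor the functions $l_k$ appear in the limiting argument.

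## References

1. TUY, H., *Convex Programs with an Additional Reverse Convex Constraint*, Journal of Optimization Theory and Applications, Vol. 52, pp. 463–486, 1987.
2. KELLEY, J. E., *The Cutting-Plane Method for Solving Convex Programs*, Journal of the Society for Industrial and Applied Mathematics, Vol. 8, pp. 703–712, 1960.
3. VEINOTT, A. F., *The Supporting Hyperplane Method for Unimodal Programming*, Operations Research, Vol. 15, pp. 147–152, 1967.
4. HOFFMAN, K. L., *A Method for Globally Minimizing Concave Functions over Convex Sets*, Mathematical Programming, Vol. 20, pp. 22–32, 1981.
5. HORST, R., and TUY, H., *Global Optimization: Deterministic Approaches*, 3rd Edition, Springer-Verlag, Berlin, Germany, 1996.
6. TUY, H., *Convex Analysis and Global Optimization*, Kluwer Academic Publishers, Dordrecht, Netherlands, 1998.
7. TUY, H., *Canonical DC Programming Problem: Outer Approximation Methods Revisited*, Operations Research Letters, Vol. 18, pp. 99–106, 1995.
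8. BIGI, G., FRANGIONI, A., and ZHANG, Q., *Outer Approximation Algorithms for Canonical DC Problems*, Journal of Global Optimization, Vol. 46, pp. 163–189, 2010.
9. SERRANO, F., SCHWARZ, R., and GLEIXNER, A., *On the Relation between the Extended Supporting Hyperplane Algorithm and Kelley's Cutting Plane Algorithm*, arXiv:1905.08157, 2019.
10. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
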